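# Minimax Regret for Online Selection among Saturating Learning Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that fine-tunes whichever language model it serves faces a rising rested bandit. For reward curves from a library of exponential, polynomial and hyperbolic saturation families, GAP-UCB guarantees regret $O(\sqrt{KT\log(KT)}+K^aT^{1-a})$, where $a<1$ is the smallest polynomial exponent. We show that the minimax regret of this problem is
$$\Theta\Big(K^{\frac1{3-2\alpha}}\,T^{\frac{2-2\alpha}{3-2\alpha}}\Big),\qquad \alpha=\min\{a,1/2\}.$$
This equals $\Theta(\sqrt{KT})$ for $a\ge1/2$ and is a polynomial improvement for every $a<1/2$. We also determine the minimax regret when the parameters are not bounded away from zero. Up to the trivial cap $T$, it is $\Theta(K^{5/7}T^{6/7})$ for the exponential or the hyperbolic family alone, and $\Theta(K^{7/9}T^{8/9})$ for the library. Uncertainty about the family therefore changes the exponent. One index policy, tuned to the class, attains all these rates. Its analysis rests on an extrapolation inequality that holds across families. Finally, budget-balanced payments implement the policy with myopic users at an additive cost, which is polylogarithmic in $T$ for a fixed fee.

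## 1 Introduction

When a platform adapts a large language model (LLM) on the interactions it serves, each selection both measures the model and improves it. Anonymous (2026) models this as a bandit with $K$ arms and horizon $T$, in which each arm follows an unknown curve from a library of three saturation families. The main theorem of that paper bounds the regret of its algorithm, GAP-UCB, by $O(\sqrt{KT\log(KT)})$ plus a growth term. If the smallest polynomial exponent $a$ is below one, the growth term is $O(K^aT^{1-a})$.

This guarantee leaves two questions open. First, it approaches linear regret as $a$ decreases, and no minimax lower bound accompanies it. Second, its constants depend on lower bounds for the adaptation speeds. It gives no information when saturation takes a constant fraction of the horizon, as happens when fine-tuning lasts about as long as deployment.

We answer both questions with upper and lower bounds that match up to constants. All rates below are capped at $T$.

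| Reward curves | Anonymous (2026) | Minimax regret (this paper) |
|---|---|---|
| Library, $a\ge1/2$ | $O(\sqrt{KT\log(KT)})$ | $\Theta(\sqrt{KT})$ |
| Library, $a<1/2$ | $O(\sqrt{KT\log(KT)}+K^aT^{1-a})$ | $\Theta(K^{\frac1{3-2a}}T^{\frac{2-2a}{3-2a}})$ |
| Exponential alone or hyperbolic alone, all parameters | not covered | $\Theta(K^{5/7}T^{6/7})$ |
| Library, all parameters | not covered | $\Theta(K^{7/9}T^{8/9})$ |

Our contributions are the following.

- Section 2 embeds the library in a single four-parameter class. Our upper bounds hold on this larger class and do not require the initial rewards to be known.
- Section 3 proves an extrapolation inequality for the class, introduces the signed confidence bound (SCB) algorithm, and establishes the rates above.
- Section 4 implements SCB under myopic user choice. The multiplicative factor $1+1/p$ in the earlier guarantee, where $p$ is the fee cap, becomes an additive term.

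Appendix A discusses earlier work, and Appendices B–D contain the proofs.

## 2 Problem Formulation

### 2.1 System Model

There are $K\ge2$ models, or arms, and a known horizon $T\ge K$. One arm is selected in each round. If arm $i$ has been selected $s$ times before, it returns
$$y_{i,s}=r_i(s)+\eta_{i,s}.$$
The noise variables are independent, centered and $\sigma$-sub-Gaussian, for a known $\sigma>0$. We write $N_{i,t}$ for the number of selections of arm $i$ before round $t$, and $N_i=N_{i,T+1}$.

### 2.2 Parametric Dynamic Reward Model

The library $\mathcal F$ of Anonymous (2026) consists of the curves with values in $[0,1]$ of the forms
$$\mu+c(1-e^{-ax}),\qquad \mu+c\big(1-(x+1)^{-a}\big),\qquad \mu+c\big(1-(ax+1)^{-1}\big).$$
These are the exponential, polynomial and hyperbolic families. For each of them, $(c,a)$ lies in a fixed compact rectangle in $(0,\infty)^2$. We write $\mathcal F_{\exp}$ and $\mathcal F_{\rm hyp}$ for the first and third families with all $c,a>0$ allowed, subject to the range $[0,1]$.

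Let $\mathcal H$ be the class of curves $f:[0,\infty)\to[0,1]$ satisfying
$$f'>0,\qquad f''=-f'/\ell_f,\qquad \ell_f(x)=b_f+\xi_fx,\qquad b_f>0,\quad 0\le\xi_f<1. \tag{1}$$
Equivalently, $f(x)=\mu+c\,\Phi_\xi(x/b)$, where
$$\Phi_\xi(x)=\int_0^x(1+\xi y)^{-1/\xi}\,dy,\qquad \Phi_0(x)=1-e^{-x}.$$
The three families have $(b,\xi)$ equal to $(\frac1a,0)$, $(\frac1{1+a},\frac1{1+a})$ and $(\frac1{2a},\frac12)$, respectively.

For $\alpha\in(0,1/2]$ and $\tau\ge1$, define
$$\mathcal H(\alpha,\tau)=\{f\in\mathcal H:\ \xi_f\le1/(1+\alpha),\ b_f\le\tau\}.$$
Here $\alpha$ controls the tail and $\tau$ bounds the time scale of adaptation. In particular, $\mathcal F\subseteq\mathcal H(\alpha,\tau)$ with $\alpha=\min\{a_{\rm poly,min},1/2\}$ and a constant $\tau$ determined by the rectangles.

### 2.3 Platform Regret

Define the value and the deficit of a curve by
$$v(f)=\frac1T\sum_{s<T}f(s),\qquad D_f(n)=\sum_{s<n}\big(v(f)-f(s)\big),$$
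where sums over $s$ start at zero. Put $v^*=\max_iv(r_i)$ and $\Delta_i=v^*-v(r_i)$. The regret $R_\pi(T)$ of a policy $\pi$ is the expectation of
$$Tv^*-\sum_i\sum_{s<N_i}r_i(s)=\sum_iN_i\Delta_i+\sum_iD_{r_i}(N_i). \tag{2}$$
Since $f$ increases, $D_f$ is concave on $\{0,\dots,T\}$, and it vanishes at both ends. Every term on the right of (2) is therefore nonnegative.

The minimax regret $R^*(\mathcal C)$ is the infimum over policies of the worst regret over curves in $\mathcal C$ and admissible noise.

## 3 Platform-Preferred Benchmark: SCB

### 3.1 Main Ideas

The first sum in (2) calls for predicting $v(r_i)$ from an initial segment of the curve. The confidence radius of GAP-UCB includes the growth that may remain, which is of order $n^{-a}$ after $n$ observations. We show that this growth can be estimated at the rate $n^{-1/2}$ without identifying the family. The reason is that $\ell_f-\ell_g$ is affine for any two curves in $\mathcal H$, so its values at two points control it everywhere.

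The second sum in (2) is positive even for identical arms, whenever the selections are split among them. A policy must therefore stop switching before it has resolved small gaps. SCB does this with a bonus that changes sign. The bonus starts positive, becomes negative, and then increases toward zero. In the last phase, further selections tend to raise an arm's index, so the policy stays with that arm.

### 3.2 The SCB Algorithm

Curves are refitted only at the checkpoints $n_k=16\cdot4^k$, $k\ge0$. For $n=16L$, define the seminorm
$$\|u\|_n=\max_{1\le j\le16}\Big|\frac1L\sum_{s=(j-1)L}^{jL-1}u(s)\Big|.$$
Given a class $\mathcal C\subseteq\mathcal H$, a fixed measurable rule chooses $\hat r_{i,k}\in\mathcal C$ with
$$\|y_i-\hat r_{i,k}\|_{n_k}\le\inf_{g\in\mathcal C}\|y_i-g\|_{n_k}+\sigma/\sqrt{n_k}. \tag{3}$$
The algorithm uses class parameters $\Lambda,q,\tau$, specified in Definition 3.2, and an integer turning level $k_*\ge0$. Set
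$$w(n)=\frac{8\Lambda\sigma}{\sqrt n}\Big(1+\frac\tau n\Big)^q,\qquad w_k=w(n_k),\qquad \beta_k=(k_*-k)\,w_k .$$
We abbreviate $n_*=n_{k_*}$ and $w_*=w_{k_*}$.

**Algorithm 1: Signed Confidence Bound (SCB)**

1. Select each arm 16 times, stopping early if the horizon is reached.
2. Whenever arm $i$ reaches $n_k$ selections, compute (3) and set its index to $U_{i,k}=v(\hat r_{i,k})+\beta_k$.
3. In every round after initialization, select the arm with the largest current index, breaking ties by smallest label.

### 3.3 Regret Analysis

**Proposition 3.1 (Cross-Family Extrapolation).** *There is a universal constant $C_0$ with the following property. Let $f,g\in\mathcal H$ and let $n\le T$ be a checkpoint. Put $q=2$ if $\xi_f=\xi_g$, and $q=3$ otherwise. Then*
$$|v(f)-v(g)|\le C_0\,(T/n)^q\,\|f-g\|_n. \tag{4}$$
*If $f,g\in\mathcal H(\alpha,\tau)$, then also*
$$|v(f)-v(g)|\le C_0\,\alpha^{-3}(1+\tau/n)^3\,\|f-g\|_n. \tag{5}$$

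The factor in (5) does not depend on $T$. Neither inequality requires a lower bound on the amplitudes or any separation between the families.

**Definition 3.2 (Regular Class).** Let $\Lambda>0$, $q\in\{2,3\}$, $\alpha\in(0,1/2]$ and $\tau\ge1$. A class $\mathcal C\subseteq\mathcal H$ is $(\Lambda,q,\alpha,\tau)$-regular if all $f,g\in\mathcal C$ satisfy:

- (R1) $|v(f)-v(g)|\le\Lambda(1+\tau/n)^q\|f-g\|_n$ at every checkpoint $n\le T$.
- (R2) $f(\infty)-f(s)\le2(\tau/(s+1))^\alpha$ for integers $0\le s<T$.

Its growth function is $G(n)=\min\{n,\tau^\alpha n^{1-\alpha}\}$.

The class $\mathcal H(\alpha,\tau)$ is $(C_0\alpha^{-3},3,\alpha,\tau)$-regular, by (5) and the tail bound (7) below. By (4), $\mathcal H$ is $(C_0,3,\frac12,T)$-regular, and each of $\mathcal F_{\exp}$ and $\mathcal F_{\rm hyp}$ is $(C_0,2,\frac12,T)$-regular. For these three classes (R2) is automatic. Regularity passes to subclasses.

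**Theorem 3.3 (Regret Bound of SCB).** *There is a universal constant $C$ such that, for every $(\Lambda,q,\alpha,\tau)$-regular class and every $k_*$,*
$$R_{\rm SCB}(T)\le C\big[\,T\,w(n_*)+(1+\Lambda\sigma)\,K\,G(n_*)\,\big].$$

**Remark 3.4.** The GAP-UCB bound evaluates its growth function at $T/K$. Theorem 3.3 evaluates it at $n_*$, which can be chosen much smaller. No factor $\log T$ or $\log K$ appears.

Optimizing $n_*$ and proving matching lower bounds gives our main result.

**Theorem 3.5 (Minimax Regret).** *Let $T\ge K\ge2$.*

*(a) For the library $\mathcal F$, assume $c_{\rm poly,min}<\min\{c_{\rm poly,max},1\}$ and put $\alpha=\min\{a_{\rm poly,min},1/2\}$. Then*
$$R^*(\mathcal F)=\Theta\Big(K^{\frac1{3-2\alpha}}T^{\frac{2-2\alpha}{3-2\alpha}}\Big).$$

*(b) For $\alpha\in(0,1/2]$ and every $1\le\tau\le T$,*
$$R^*(\mathcal H(\alpha,\tau))=\Theta\Big(\min\Big\{T,\ (\tau^\alpha K)^{\frac1{3-2\alpha}}T^{\frac{2-2\alpha}{3-2\alpha}}+\tau^{2/3}K^{7/9}T^{2/9}\Big\}\Big).$$

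*(c) Both $R^*(\mathcal F_{\exp})$ and $R^*(\mathcal F_{\rm hyp})$ are $\Theta(\min\{T,K^{5/7}T^{6/7}\})$.*

*(d) If $\mathcal F_{\exp}\cup\mathcal F_{\rm hyp}\subseteq\mathcal C\subseteq\mathcal H$, then $R^*(\mathcal C)=\Theta(\min\{T,K^{7/9}T^{8/9}\})$.*

*The constants depend only on $\sigma$, together with the rectangles in (a) and $\alpha$ in (b). SCB attains every upper bound without knowing the initial rewards $r_i(0)$. The lower bounds hold for Gaussian noise, even when the initial rewards are revealed.*

**Remark 3.6.** Part (a) sharpens Theorem 3.3 and Corollary 3.5 of Anonymous (2026). For example, at $a_{\rm poly,min}=0.1$ the dependence on $T$ falls from $T^{9/10}$ to $T^{9/14}$. The assumption on $c$ excludes a degenerate rectangle and is used only for the lower bound.

In the earlier theorem, the number of families enters through a logarithm. Parts (c) and (d) show that this cannot hold uniformly over the parameters: two families that each have regret $T^{6/7}$ have regret $T^{8/9}$ together.

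## 4 Regulating User Decisions: iSCB

### 4.1 Mechanism Design

We use the payment rule of Anonymous (2026), with initial budget $B_0=0$ and fee cap $p\in(0,1]$. The platform publishes estimates $\hat r_i(N_{i,t})$ and recommends an arm $i_t$. A myopic user prefers an arm $j_t$ with the largest estimate. The required compensation and the fee are
$$c_t=\hat r_{j_t}(N_{j_t,t})-\hat r_{i_t}(N_{i_t,t}),\qquad p_t=\min\{p,\hat r_{j_t}(N_{j_t,t})\}.$$
If $B_{t-1}+p_t\ge c_t$, the user is compensated and selects $i_t$, and $B_t=B_{t-1}+p_t-c_t$. Otherwise the round is a *deficit round*: the user selects $j_t$, and $B_t=B_{t-1}+p_t$. For any recommendations, this rule keeps the budget and the user's estimated net utility nonnegative.

The mechanism iSCB obtains its recommendations from an internal copy of SCB. Observations from deficit rounds are stored and passed to the copy only when it requests them. The first request that cannot be served from storage is the recommendation $i_t$. The published curves are the copy's latest fits, with an arbitrary member of the class used before an arm's first fit.

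### 4.2 Regret Guarantee

**Theorem 4.1 (Regret of iSCB).** *On the library $\mathcal F$, with SCB tuned as in Theorem 3.5(a), every $p\in(0,1]$ satisfies*
$$R_{\rm iSCB}(T)\le R_{\rm SCB}(T)+O\Big(Kp^{-1/\alpha}+Kp^{-2}\log^2(e+p^2T/K)\Big).$$

For fixed $p$, the extra term is $O(K\log^2(eT/K))$. Budget-balanced regulation thus preserves the minimax rate, and the fee affects only a lower-order term.

## 5 Conclusion

We have determined the minimax regret of the saturation library up to constants, both for fixed parameter rectangles and for unrestricted parameters. For intermediate time scales $\tau$, Theorem 3.5(b) is tight on $\mathcal H(\alpha,\tau)$, but we do not claim that it is tight on the smaller three-family library. SCB is tuned using the horizon and the class. We have not optimized its constants or evaluated it empirically.

## Appendix A. Related Work

**Rising bandits.** Heidari et al. (2016) showed that a single arm is optimal in hindsight. For concave curves, Metelli et al. (2022) bound the regret by $\tilde O(KT^{2/3})$ plus a growth term, which is $\tilde O(KT^{1/(1+a)})$ under polynomial saturation. Fiandri et al. (2024) give lower bounds for nonparametric classes. The model, the library and the payment rule used here come from Anonymous (2026).

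**Parametric curves.** Amichay and Mansour (2025) prove the rate $\tilde\Theta(K^{3/5}T^{4/5})$ for linear drift. They observe that splitting selections between identical arms is costly, and they halt exploration for that reason. Our Lemmas C.1 and C.2 follow the pattern of their lower bound. Cella et al. (2021) study power laws with a known common exponent under a final-performance criterion. They also use block averages and commit early on near-ties. Both models are linear in their unknown parameters, whereas here the speed and the family are unknown.

**Index policies.** A bonus that vanishes at a prescribed sample size is the idea of MOSS (Audibert and Bubeck, 2009). Step 2 of Appendix B.2 adapts its analysis (Lattimore and Szepesvári, 2020, Chapter 9). For stationary bandits, Zhang and Ying (2023) explore optimistically and then commit pessimistically at a stopping time. SCB instead obtains commitment from the increase of its bonus.

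**Extrapolation.** Equation (1) describes utilities with hyperbolic absolute risk aversion (Merton, 1971) and generalized Pareto distribution functions. Identity (6) is their linear mean residual life property (Hall and Wellner, 1981). Shifted power laws appear as learning-curve models in Domhan et al. (2015). Proposition 3.1 is an analogue of Chebyshev–Remez growth bounds for polynomials. For general analytic functions, extrapolation error is only a fractional power of the observation error (Demanet and Townsend, 2016).

## Appendix B. Proofs of the Upper Bounds

In B.1 and B.2, the symbol $\lesssim$ hides universal constants. Afterwards it hides constants with the dependence allowed in Theorem 3.5.

### B.1 Proof of Proposition 3.1

For $f\in\mathcal H$, put $Q_f=\ell_f/(1-\xi_f)$. By (1), $(f'Q_f)'=-f'$. The explicit form of $f$ shows that $f'Q_f\to0$ at infinity. Hence
$$f(\infty)-f(x)=f'(x)Q_f(x). \tag{6}$$
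For $f\in\mathcal H(\alpha,\tau)$ we have $Q_f(x)\le(2\tau+x)/\alpha$. The logarithmic derivative of $f(\infty)-f(x)$ is $-1/Q_f(x)$, so
$$f(\infty)-f(x)\le\Big(\frac{2\tau}{2\tau+x}\Big)^\alpha\le2\Big(\frac\tau{x+1}\Big)^\alpha. \tag{7}$$

Now let $d=f-g$, $\zeta=\|d\|_n$ and $n=16L$.

**Step 1: four points where $d'$ is small.** By the intermediate value theorem, for each $j\le16$ there is $x_j\in[(j-1)L,jL-1]$ with $|d(x_j)|\le\zeta$. For $j=1,\dots,4$, the mean value theorem on $[x_{4j-3},x_{4j-1}]$ gives
$$z_j\in[(4j-4)L,(4j-1)L],\qquad |d'(z_j)|\le2\zeta/L.$$
Consecutive points $z_j$ are at least $L$ apart. Put $z=z_4$, so that $3n/4\le z\le x_{16}<n$. Let $\kappa=\max\{f'(z),g'(z)\}$. Both derivatives decrease, so both are at most $\kappa$ on $[z,\infty)$.

**Step 2: growth of $d'$.** We claim that
$$|d'(x)|\lesssim\frac\zeta n\Big(\frac xn\Big)^{q-1}\qquad(x\ge z). \tag{8}$$
If $\kappa\le4\zeta/L$, this follows from $|d'(x)|\le\kappa$.

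Suppose $\kappa>4\zeta/L$. Then both derivatives are at least $\kappa/2$ at $z$, and hence at every $z_j$. The function $\lambda=\log(f'/g')$ therefore satisfies
$$|\lambda(z_j)|\le\gamma:=\frac{4\zeta}{L\kappa}.$$
By (1), $\lambda'=P/(\ell_f\ell_g)$, where $P=\ell_f-\ell_g$ is affine.

The mean value theorem gives $u_1\in(z_1,z_2)$ and $u_2\in(z_3,z_4)$ with $|\lambda'(u_j)|\le2\gamma/L$. Put $A=\ell_f(z)\ell_g(z)$. Since $\ell_f\ell_g$ is nondecreasing, $|P(u_j)|\le2\gamma A/L$. As $u_2-u_1\ge L$, we obtain
$$|\xi_f-\xi_g|\lesssim\frac{\gamma A}{n^2},\qquad |P(x)|\lesssim\frac{\gamma A}n\Big(\frac xn\Big)^{q-2}\quad(x\ge z). \tag{9}$$
For $q=2$, the second bound uses that $P$ is constant.

On $[z,\infty)$ we have $\ell_f\ell_g\ge A$. Integrating $\lambda'$ from $z$ gives $|\lambda(x)|\lesssim\gamma(x/n)^{q-1}$. Finally, $|d'(x)|\le\kappa|\lambda(x)|$ and $\kappa\gamma=64\zeta/n$. This proves (8).

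**Step 3: proof of (4).** Integrating (8) from $x_{16}$ gives $|d(x)|\lesssim\zeta(x/n)^q$ for $x\ge n$. The blocks partition $\{0,\dots,n-1\}$, so $|\sum_{s<n}d(s)|\le n\zeta$. Averaging over $s<T$ proves (4).

**Step 4: proof of (5).** Put $\rho=1+\tau/n$ and $E(x)=d(\infty)-d(x)$. Step 3 gives $|d(n)|\lesssim\zeta$, and $d(x)=d(n)+E(n)-E(x)$. It therefore suffices to show
$$\sup_{x\ge n}|E(x)|\lesssim\alpha^{-3}\rho^3\zeta. \tag{10}$$
Both $Q_f(n)$ and $Q_g(n)$ are at most $2n\rho/\alpha$. By (6), each curve grows by at most $2\kappa n\rho/\alpha$ after $n$. This proves (10) when $\kappa\le4\zeta/L$.

Otherwise (9) applies. We have $\ell_f(n),\ell_g(n)\le n\rho$, so $A\le n^2\rho^2$. Also $1-\xi_f$ and $1-\xi_g$ are at least $\alpha/2$. The affine function $Q=Q_f-Q_g$ thus satisfies
$$|Q'|=\frac{|\xi_f-\xi_g|}{(1-\xi_f)(1-\xi_g)}\lesssim\frac{\gamma\rho^2}{\alpha^2},\qquad |Q(n)|\le\frac{|P(n)|}{1-\xi_f}+\ell_g(n)|Q'|\lesssim\frac{\gamma n\rho^3}{\alpha^2}.$$
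For $x\ge n$, concavity gives $(x-n)f'(x)\le f(\infty)-f(n)\le2\kappa n\rho/\alpha$. Consequently
$$|f'(x)Q(x)|\le\kappa|Q(n)|+\frac{2\kappa n\rho}\alpha|Q'|\lesssim\alpha^{-3}\rho^3\zeta .$$

By (6), $E=f'Q+d'Q_g$. Since $E$ tends to zero and $E'=-d'$, the maximum of $|E|$ on $[n,\infty)$ is attained at $n$ or at a zero of $d'$. At such a zero, the term $d'Q_g$ vanishes. At $n$, (8) bounds it by a constant times $\zeta\rho/\alpha$. This proves (10). ∎

### B.2 Proof of Theorem 3.3

The definitions give
$$2\le w_k/w_{k+1}\le128,\qquad 2G(n)\le G(4n)\le4G(n),\qquad G(n)\ge\sqrt n\quad(n\ge1).$$
Moreover, $G(n)/n$ is nonincreasing. Summing (R2) and using $0\le f\le1$ gives
$$\sum_{s<n}\big(f(\infty)-f(s)\big)\le4G(n)\qquad(n\le T). \tag{11}$$
Since $16K\le4KG(n_*)$, we may assume $T>16K$. Below, sums and maxima over $k$ range over the levels with $n_k\le T$.

Let $Z_{i,k}=1+\sqrt{n_k}\,\|\eta_i\|_{n_k}/(4\sigma)$. By (3),
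$$\|\hat r_{i,k}-r_i\|_{n_k}\le2\|\eta_i\|_{n_k}+\sigma/\sqrt{n_k}.$$
Hence (R1) gives
$$|v(\hat r_{i,k})-v(r_i)|\le w_kZ_{i,k}. \tag{12}$$
The variable $Z_{i,k}-1$ is a maximum of 32 centered $1$-sub-Gaussian variables, so $\mathbb E e^{6Z_{i,k}}\le32e^{24}$. For every real $x$, it follows that
$$\mathbb P(Z_{i,k}>x)\lesssim e^{-6x},\qquad \mathbb E(Z_{i,k}-x)_+\lesssim e^{-6x}. \tag{13}$$

**Step 1: the deficits.** Let $\nu_i$ be the largest checkpoint $n_k$ with $k\ge1$ and $U_{i,k}<U_{i,k-1}$. Put $\nu_i=16$ if there is none. After initialization, SCB leaves an arm only when that arm's index falls. If $J$ is the arm selected in round $T$, then $N_i\le\nu_i$ for every $i\ne J$.

By (11), $D_{r_i}(N_i)\le4G(N_i)$. For the last arm, (11) with $n=T$ gives
$$D_{r_J}(N_J)=\sum_{s=N_J}^{T-1}\big(r_J(s)-v(r_J)\big)\le(T-N_J)\frac{4G(T)}T\le4\sum_{i\ne J}G(N_i).$$
The deficits therefore total at most $8\sum_iG(\nu_i)$.

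Suppose the index falls at level $k=k_*+j$, with $j\ge1$. By (12),
$$w_{k-1}(Z_{i,k-1}+Z_{i,k})>\beta_k-\beta_{k-1}=(j-1)w_{k-1}-jw_k\ge(j/2-1)\,w_{k-1}.$$
One of the two variables must exceed $j/4-1/2$. By (13), this has probability $\lesssim e^{-3j/2}$. Since $4<e^{3/2}$,
$$\mathbb E\,G(\nu_i)\lesssim G(n_*)\Big(1+\sum_{j\ge1}4^je^{-3j/2}\Big)\lesssim G(n_*).$$

**Step 2: underestimation of a best arm.** Fix a best arm $i^*$ and let $Y=\max_k(v^*-U_{i^*,k})_+$. By (12),
$$Y\le\sum_kw_k\,(Z_{i^*,k}+k-k_*)_+.$$
Splitting the sum at $k_*$ and using (13) and $128<e^6$,
$$\mathbb EY\lesssim w_*\sum_{j\ge0}128^je^{-6j}+w_*\sum_{j\ge1}2^{-j}(1+j)\lesssim w_* .$$

**Step 3: the gaps.** If arm $i$ is selected while its index is $U_{i,k}$, then $U_{i,k}\ge v^*-Y$. By (12) and $\Delta_i\le1$,
$$\Delta_i\le Y+V_{i,k},\qquad V_{i,k}:=\min\{1,\ w_k(Z_{i,k}+k_*-k)_+\}.$$
There are at most $3n_k$ such rounds, so
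$$\sum_iN_i\Delta_i\le16K+TY+3\sum_{i,k}n_kV_{i,k}.$$
If $n_k\le\tau$, then $n_k=G(n_k)$ and $V_{i,k}\le\mathbf 1\{Z_{i,k}>k-k_*\}$. If $n_k>\tau$, then $n_kw_k\le64\Lambda\sigma\sqrt{n_k}\le64\Lambda\sigma G(n_k)$. Applying (13) in both cases and splitting at $k_*$ gives
$$\sum_kn_k\,\mathbb EV_{i,k}\lesssim(1+\Lambda\sigma)G(n_*)\Big(\sum_{j\ge0}2^{-j}(1+j)+\sum_{j\ge1}4^je^{-6j}\Big)\lesssim(1+\Lambda\sigma)G(n_*).$$
Substituting the three steps into (2) proves the theorem. ∎

### B.3 Upper Bounds in Theorem 3.5

Regret never exceeds $T$. Put $S=T/K$, and let $n_*$ be the smallest checkpoint that is at least the number $\bar n\ge1$ defined below. Then $n_*\le16\bar n$, so Theorem 3.3 gives $R_{\rm SCB}(T)\lesssim Tw(\bar n)+KG(\bar n)$.

*Fast regime, $\tau\le S^{2/3}$.* Take
$$\bar n=(S\tau^{-\alpha})^{\frac2{3-2\alpha}}\in[\tau,S],\qquad\text{so that}\qquad T\bar n^{-1/2}=K\tau^\alpha\bar n^{1-\alpha}. \tag{14}$$
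The regret is at most a constant times this common value, which equals $(\tau^\alpha K)^{\frac1{3-2\alpha}}T^{\frac{2-2\alpha}{3-2\alpha}}$.

*Slow regime, $\tau>S^{2/3}$.* Take
$$\bar n=(S\tau^q)^{\frac2{2q+3}}\in[1,\tau],\qquad\text{so that}\qquad T\tau^q\bar n^{-q-1/2}=K\bar n. \tag{15}$$
The regret is $\lesssim K\bar n$.

With $q=3$, the two regimes give the two terms in (b). These terms are equal at $\tau=S^{2/3}$, and each is the larger one in its own regime. Taking $\tau=T$ in (15) gives (c) for $q=2$ and (d) for $q=3$.

Part (a) follows from (b) with constant $\tau$, since $K^{7/9}T^{2/9}\le\sqrt{KT}$. If $T<\tau$, the regret is bounded by a constant. ∎

## Appendix C. Proofs of the Lower Bounds

The noise is $\mathcal N(0,\sigma^2)$. The policy may be randomized and may know every $r_i(0)$.

### C.1 Two Lemmas

Call two curves $f,g$ *$n$-close* if $f(0)=g(0)$ and $\sum_{s<n}(f(s)-g(s))^2\le\sigma^2/16$.

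**Lemma C.1.** *Fix an instance, an arm $i$, a number $\epsilon>0$ and an integer $1\le n\le2T/3+1$. Let $g$ be $n$-close to $r_i$, with $v(g)\ge v^*+\epsilon$. Suppose the policy has regret below $\epsilon T/24$ when $r_i$ is replaced by $g$. Then $\mathbb P(N_i\ge n)\ge3/4$ in the original instance.*

*Proof.* In the modified instance, (2) is at least $\epsilon T/3$ on the event $\{N_i<n\}$. This event therefore has probability below $1/8$ there.

The event is determined by the first $n$ observations of arm $i$, the observation sequences of the other arms, and the policy's randomness. The two laws of these variables have Kullback–Leibler divergence at most $1/32$. By Pinsker's inequality, the two probabilities differ by at most $1/8$. ∎

For $f\in\mathcal H$ and integers $1\le n\le m\le T/2$, we have
$$D_f(n)\ge\frac nmD_f(m)\ge\frac n{2m}\sum_{s<m}\big(f(s+m)-f(s)\big)\ge\tfrac12\,nm\,f'(2m). \tag{16}$$
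The first inequality is concavity of $D_f$. The second holds because $v(f)$ is at least the average of the first $2m$ values of $f$. The third is concavity of $f$.

**Lemma C.2.** *Let $1\le n\le m\le T/2$ be integers. If $f,g\in\mathcal C$ are $n$-close and $v(g)-v(f)\ge\epsilon>0$, then*
$$R^*(\mathcal C)\ge\min\{\epsilon T/24,\ Knm\,f'(2m)/16\}.$$

*Proof.* Suppose a policy has regret below $\epsilon T/24$ on every instance. Give all arms the curve $f$, and let $M$ count the arms with $N_i\ge n$. Lemma C.1 gives $\mathbb EM\ge3K/4$.

At least $M-1$ arms have $n\le N_i\le T/2$. For each of them, concavity gives $D_f(N_i)\ge\frac{T-N_i}{T-n}D_f(n)\ge D_f(n)/2$. By (2), the regret is at least $(3K/4-1)D_f(n)/2\ge KD_f(n)/8$. Now apply (16). ∎

We also use two elementary facts. For $1\le x\le T$, we have $x/3\le\lceil x/3\rceil\le\min\{x,T/2\}$. Moreover, if $\tau\le T$ and $g-f$ is nonnegative and nondecreasing on $[0,T]$, then
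$$v(g)-v(f)\ge\tfrac13\,(g-f)(\tau/2), \tag{17}$$
because at least $T/3$ integers lie in $[T/2,T)$.

### C.2 Part (a) and the Fast Regime of Part (b)

Let $f(x)=\mu+c\,(1-(1+x/\tau)^{-a})$, with the following parameters.

- For (a), take $\tau=1$, $a=a_{\rm poly,min}$, $c=c_{\rm poly,min}$ and $\mu=(1-c)/2$.
- For (b), take $a=\alpha$ and $\mu=c=1/4$.

Let $g$ be the same curve with $c$ replaced by $c+\delta_0/\sqrt n$. For a small enough constant $\delta_0>0$, both curves belong to the class and are $n$-close. By (17), $\epsilon:=v(g)-v(f)\gtrsim n^{-1/2}$.

If $a\le1/2$, then $a=\alpha$. Take $n=m=\lceil\bar n/3\rceil$ with $\bar n$ from (14). Since $\tau+2n\le3\bar n$, we have $f'(2n)\ge c\alpha\tau^\alpha(3\bar n)^{-1-\alpha}$. Lemma C.2 gives
$$R^*\gtrsim\min\{T\bar n^{-1/2},\ K\tau^\alpha\bar n^{1-\alpha}\},$$
which is the claimed rate by (14).

If $a>1/2$, take $n=\lfloor4T/(3K)\rfloor+1$ and give all arms the curve $f$. If a policy had regret below $\epsilon T/24$ on every instance, Lemma C.1 would give $T=\sum_i\mathbb EN_i\ge3Kn/4>T$. Hence $R^*\ge\epsilon T/24\gtrsim\sqrt{KT}$.

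### C.3 The Slow Regime of Part (b), and Parts (c) and (d)

Use $q=3$ in (b) and (d), and $q=2$ in (c). In (c) and (d), set $\tau=T$. With $\bar n$ from (15), put
$$n=\lceil\bar n/3\rceil,\qquad m=\lceil\tau/3\rceil,\qquad \delta=\delta_0\min\{1,\tau^q\bar n^{-q-1/2}\},$$
where $\delta_0\le1/8$ is a small constant. By (15), $T\delta=\delta_0\min\{T,K\bar n\}$. We must show $R^*\gtrsim\min\{T,K\bar n\}$.

In each case we construct $f,g$ such that $g-f$ is nondecreasing on $[0,T]$ and, with universal constants,
$$(g-f)(x)\asymp\delta\,(x/\tau)^q\qquad(0\le x\le\tau). \tag{18}$$
Then $f(0)=g(0)$ and $\sum_{s<n}(g-f)(s)^2\lesssim\delta^2\bar n^{2q+1}\tau^{-2q}\le\delta_0^2$. The curves are therefore $n$-close for small $\delta_0$. By (17), $v(g)-v(f)\gtrsim\delta$.

We use the identity
$$\partial_\xi\Phi'_\xi(y)=\Phi'_\xi(y)\int_0^y\frac{u\,du}{(1+\xi u)^2}, \tag{19}$$
which follows from $\log\Phi'_\xi(y)=-\int_0^y(1+\xi u)^{-1}du$. Its right side is nonnegative for all $y\ge0$. It is $\asymp y^2$ when $y\le1$ and $0\le\xi\le1/2$. For such $\xi$, we also have $\Phi_\xi(\infty)=1/(1-\xi)\le2$.

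**Part (b).** Take
$$f(x)=\tfrac14+\tfrac14\Phi_0(x/\tau),\qquad g(x)=\tfrac14+\tfrac14\Phi_\delta(x/\tau).$$
Both lie in $\mathcal H(\alpha,\tau)$. Identity (19) gives monotonicity of $g-f$ and (18). Since $\tau/3\le m\le\tau$, we have $mf'(2m)\gtrsim1$. Lemma C.2 gives the claim.

**Part (c).** Let $\xi=0$ for the exponential family and $\xi=1/2$ for the hyperbolic family. Take
$$f(x)=\tfrac14+\tfrac14\Phi_\xi(x/T),\qquad g(x)=\tfrac14+\frac{\Phi_\xi((1-\delta)x/T)}{4(1-\delta)}.$$
Both lie in the chosen family. Since $-\Phi''_\xi\asymp1$ on $[0,1]$, we have $(g-f)'(x)\asymp\delta x/T^2$ on $[0,T]$. This gives monotonicity and (18). Again $mf'(2m)\gtrsim1$, and Lemma C.2 gives the claim.

**Part (d).** We place nearly flat arms of uncertain family against one steep arm. Take
$$h(x)=\tfrac14+\tfrac14\Phi_0(x/T),\qquad f(x)=\mu+\delta\Phi_0(x/T),\qquad g(x)=\mu+\delta\Phi_{1/2}(x/T).$$
Choose $\mu$ so that $v(h)=(v(f)+v(g))/2$. Then $\mu\in[1/8,1/2]$, so $h,f\in\mathcal F_{\exp}$ and $g\in\mathcal F_{\rm hyp}$. Identity (19) gives monotonicity of $g-f$ and (18). Hence
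$$\epsilon:=v(g)-v(h)=v(h)-v(f)\gtrsim\delta.$$

Give arm 1 the curve $h$ and all other arms the curve $f$. Let $M$ count the arms $i\ge2$ with $N_i\ge n$. If the policy's worst-case regret is at least $\epsilon T/24$, the claim holds. Otherwise Lemma C.1 gives $\mathbb EM\ge3(K-1)/4$.

When $N_1\le T/2$, the first sum in (2) is at least $\epsilon T/2$. When $N_1>T/2\ge m$, concavity and (16) give
$$D_h(N_1)\ge\frac{T-N_1}T\,D_h(m)\gtrsim T-N_1\ge nM.$$
In both cases, (2) is at least a constant times
$$\frac M{K-1}\min\{\epsilon T,\ (K-1)n\}.$$
Taking expectations gives regret $\gtrsim\min\{T,K\bar n\}$. This completes the proof of Theorem 3.5. ∎

## Appendix D. Proof of Theorem 4.1

Let $T_{\rm def}$ be the number of deficit rounds. Run SCB and iSCB on the same sequences $(y_{i,s})$. The internal copy reproduces at least the first $T-T_{\rm def}$ selections of SCB, and every observation it uses comes from an actual selection. Mean rewards lie in $[0,1]$, so
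$$R_{\rm iSCB}(T)\le R_{\rm SCB}(T)+\mathbb E\,T_{\rm def}.$$
We bound $T_{\rm def}$ on every sample path.

**Trivial cases.** If $\tau>S^{2/3}$, then $T_{\rm def}\le T\lesssim K$, because $\tau$ is constant. Otherwise (14) gives $n_*\le16S$ and $w_*\lesssim S^{-1/(3-2\alpha)}\le S^{-\alpha}$. If $p<w_*$, it follows that $T_{\rm def}\le T\lesssim Kp^{-1/\alpha}$. Assume from now on that $p\ge w_*$.

**The budget.** If $p_t<p$, then $p_t=\hat r_{j_t}(N_{j_t,t})\ge c_t$. Thus every deficit round adds exactly $p$ to the budget, and every other round removes at most $(c_t-p)_+$. The budget is below $1$ just after the last deficit round. Therefore
$$p\,T_{\rm def}\le1+\sum_{t\text{ not a deficit round}}(c_t-p)_+. \tag{20}$$
The copy's initialization contributes at most $16K$ to this sum.

**The compensation.** Consider a later round in the sum. Let $s=N_{i_t,t}$, which is also the copy's count for $i_t$, and let $k$ be that arm's current level. Every bonus is at least $-w_*\max_jj2^{-j}=-w_*/2$. Since $i_t$ has the largest index,
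$$v(\hat r_{j_t})-v(\hat r_{i_t})\le\beta_k+p/2.$$
Applying (11) and (R2) to the fitted curves gives
$$\hat r_{j_t}(N_{j_t,t})-v(\hat r_{j_t})\le4(\tau/T)^\alpha,\qquad v(\hat r_{i_t})-\hat r_{i_t}(s)\le2(\tau/(s+1))^\alpha .$$
Adding these bounds and using $s+1\le T$,
$$(c_t-p)_+\le\big(6(\tau/(s+1))^\alpha-p/4\big)_++(\beta_k-p/4)_+ .$$
Each pair $(i_t,s)$ occurs at most once in (20).

The first term vanishes unless $s+1\le\tau(24/p)^{1/\alpha}$. It therefore sums to $O(p^{1-1/\alpha})$ per arm.

The second term can be positive only for $k=k_*-j$ with $j\ge1$. At this level, $\beta_k\le C_1j2^j/\sqrt{n_*}$ for a constant $C_1$, and each arm has at most $3\cdot4^{-j}n_*$ selections. Let $j_0$ be the least positive integer with $C_1j_02^{j_0}\ge p\sqrt{n_*}/4$. Then $j_0\lesssim\log(e+p^2S)$, and the contribution per arm is at most a constant times
$$\sqrt{n_*}\sum_{j\ge j_0}j2^{-j}\lesssim\sqrt{n_*}\,j_02^{-j_0}\lesssim j_0^2/p .$$

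Substituting into (20) and dividing by $p$ gives
$$T_{\rm def}\lesssim Kp^{-1/\alpha}+Kp^{-2}\log^2(e+p^2T/K).\qquad∎$$
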